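# Is Disentanglement Possible When the Factors Wrap Around?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many factors that generate images, such as pose and hue, are angles. A generator with such factors can be a local isometry without being one-to-one. Do independence and non-Gaussianity still determine the factors, as they do for injective local isometries [8]? We show that they do not. On a flat torus, *every* smooth positive density can be generated by independent non-Gaussian factors acting along *almost any* orthogonal set of directions. We then show that identifiability returns for factors whose tails are at most $\exp(-|z|^{2+\epsilon})$. This holds for almost every set of true directions, for standard models of independent angles, and without exception when there is only one period. The exponent 2 is sharp: the assumption that replaces injectivity is that the tails be lighter than Gaussian.

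# 1 Introduction

A disentangled generative model should reproduce the data, and each of its latent coordinates should control one factor of variation. Consider a blurred white square on a black screen that wraps around, so that the square leaves on one side and returns on the other. Its horizontal and vertical positions are independent angles. In suitable units the map from position to image is a local isometry, and the images form a flat torus. Can we tell from the distribution of the images that the factors move the square horizontally and vertically, rather than in two tilted directions?

Without the wrap-around the answer is yes. Although nonlinear ICA is not identifiable in general [9, 14], Horan, Richardson and Weiss [8] showed that local isometry and non-Gaussianity suffice. Their definition of local isometry mentions only the Jacobian, but their argument uses a global chart, and later work assumes injectivity explicitly [3]. Injectivity fails for angles. It is also not enforced by Jacobian penalties such as the path length regularizer of StyleGAN2 [10].

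In this paper we drop injectivity. A factor that moves the square in a typical tilted direction passes close to every position on the screen, and we show that this freedom is enough to imitate any smooth positive density exactly. We also show that the imitation needs latent values that wind many times around the torus, and we find the tail exponent at which it becomes impossible.

| Data manifold | Non-Gaussian factors | Lighter than Gaussian tails |
|---|---|---|
| No period | identifiable [8] | identifiable [8] |
| Cylinder | not identifiable (Theorem 3) | identifiable (Corollary) |
| Torus | almost all directions fit every smooth positive density (Theorem 1) | identifiable for almost all true directions (Theorem 2) |

We first prove the impossibility result, then the possibility result, and then ask whether its assumptions can be weakened.

# 2 Local isometry + non-Gaussianity are not enough

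We begin with the model and its Fourier description. Throughout, $d\ge2$, and $c,C$ are positive constants that may change from line to line.

**Flat manifolds:** The data lie on $M=\mathbb R^d/\Lambda$, smoothly and isometrically embedded in image space, where $\Lambda$ is a discrete group of periods. We call $M$ a *torus* if $\Lambda$ has rank $d$ and a *cylinder* if it has rank one.

**Local isometry:** The generator is a $C^1$ map $g:\mathbb R^d\to M$ with $J^TJ=I$. It lifts to a map of $\mathbb R^d$ with orthogonal Jacobian, which is a rigid motion. Absorbing the translation into $z$, we have $x=Uz \bmod\Lambda$ for an orthogonal matrix $U=(u_1,\dots,u_d)$. We call $U$ the *frame* and the lines $\mathbb Ru_j$ its *axes*. An axis is *closed* if it contains a nonzero period.

**Definition:** An *explanation* of a distribution $p$ on $M$ is a pair $(U,z)$ such that $z$ has independent coordinates and $Uz\bmod\Lambda$ has law $p$.

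Many values of $z$ give the same image, so the object to identify is the unordered set of axes. It determines how each factor changes any image, and it determines the factors locally up to order, signs and additive constants.

On a torus, let $\Gamma=\{k:k\cdot\Lambda\subset\mathbb Z\}$, $\hat p(k)=\mathbb Ee^{2\pi ik\cdot x}$ and $\varphi_j(t)=\mathbb Ee^{2\pi itz_j}$. Then $(U,z)$ explains $p$ exactly when

$$\prod_j\varphi_j(u_j\cdot k)=\hat p(k)\qquad\text{for all }k\in\Gamma.\tag{1}$$

**Generic frames:** A frame is *generic* if, for every $j$:

- (G1) $|u_j\cdot k|\ge c|k|^{-\tau}$ for some $c,\tau>0$ and all nonzero $k\in\Gamma$;
- (G2) $\operatorname{dist}(w,\mathbb Ru_j)\ge c_\epsilon|w|^{-1-\epsilon}$ for every $\epsilon>0$ and all nonzero $w\in\Lambda$.

For a random unit vector $u$, the events $|u\cdot k|\le|k|^{-d}$ and $\operatorname{dist}(w,\mathbb Ru)\le|w|^{-1-\epsilon}$ have probabilities $O(|k|^{-d-1})$ and $O(|w|^{-(2+\epsilon)(d-1)})$. By Borel–Cantelli, almost every frame is generic.

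**Theorem 1:** Let $p$ be a smooth, strictly positive density on a torus, let $U$ be generic, and let $P\ge6$ be an integer. Then $p$ has an explanation with frame $U$ in which every factor has a positive $C^P$ density of size $O(|s|^{-P})$ and positive excess kurtosis.

**Proof:** Low frequencies in (1) are matched by all the factors together. Each high frequency is assigned to one factor and matched by a narrow notch in its characteristic function. Constants do not depend on the cutoff $K\ge2$, which is chosen last.

*Step 1: low frequencies.* Set $a_j(k)=(1+\kappa|k|^2)^{-d}$ for $j\ge2$ and $a_1(k)=\hat p(k)(1+\kappa|k|^2)^{d(d-1)}$, so that $\prod_ja_j=\hat p$. The series $\sum_ka_j(k)e^{-2\pi ik\cdot x}$ converge absolutely. For $j\ge2$ they are mixtures of heat kernels, hence positive. For $j=1$ the series tends uniformly to a positive multiple of $p$ as $\kappa\to0$. We can therefore fix $\kappa>0$ so that, for all large $K$,

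$$p_j(x):=\sum_{|k|\le K}a_j(k)e^{-2\pi ik\cdot x}\ge c.$$

*Step 2: assigning frequencies.* Partition $\{k\in\Gamma:|k|>K\}$ into symmetric sets $S_j$ with $|u_j\cdot k|\ge|k|/\sqrt d$ on $S_j$. Let $\Gamma_j=S_j\cup\{|k|\le K\}$. For $k\in\Gamma_j$, let $I_{jk}$ be the interval with center $u_j\cdot k$ and radius $\delta_k=c_1\max(|k|,K)^{-\tau}$. For small $c_1\le1$ the following two facts hold.

- For fixed $j$ the intervals are disjoint. If $I_{jk}$ meets $I_{jk'}$ with $k\neq k'$ and $|k|\le|k'|$, then $|k'|\le2\sqrt d\max(|k|,K)$. Now (G1) gives $|u_j\cdot(k-k')|>2\delta_k$, a contradiction.
- If $k\in\Gamma$, $k\ne k'$ and $u_j\cdot k\in I_{jk'}$, then $|k|>|k'|$. Otherwise $|k-k'|\le2|k'|$, which again contradicts (G1).

*Step 3: solving (1).* Choose a smooth even density $f_0\asymp(1+|s|)^{-P}$ with positive fourth cumulant whose characteristic function $W$ is nonnegative and supported in $[-\frac12,\frac12]$. To obtain one, convolve a sufficiently wide Student density with a Schwartz density whose transform is nonnegative and has that support.

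Let $0\le\chi\le1$ be a smooth even function supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. A *notch* with parameters $\gamma\in[0,1]$ and $\theta\in[-\pi,\pi]$ is

$$\psi(x)=e^{i\theta\chi(x)}\big(1-(1-\gamma)(1-x^2)\chi(x)\big).$$

Notches are uniformly bounded in $C^P$, equal 1 outside $(-1,1)$, and satisfy $\psi(0)=\gamma e^{i\theta}$ and $|\psi(x)|\ge\min(x^2,1)$.

Put $\eta=c_1K^{-\tau}$, $\varepsilon=K^{-\tau(P+1)-1}$ and $b(t)=(1+t^2)^{-N}$, where $2N\ge\tau P+P+2$. Define

$$\varphi_j(t)=\sum_{|k|\le K}a_j(k)\,W\Big(\frac{t-u_j\cdot k}{\eta}\Big)+\varepsilon\, b(t)\prod_{k\in\Gamma_j}\psi_{jk}\Big(\frac{t-u_j\cdot k}{\delta_k}\Big).\tag{2}$$

For $|k|\le K$, give $\psi_{jk}$ the parameters $\gamma=0$ and $\theta=\arg a_j(k)$. Then $\varphi_j(u_j\cdot k)=a_j(k)$, so (1) holds at these frequencies and $\varphi_j(0)=1$. The two terms of (2) have the same argument wherever both are nonzero, so they never cancel.

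Let $k\in S_j$ and $l\ne j$. By Step 2, $\varphi_l(u_l\cdot k)$ depends only on notches indexed by vectors shorter than $k$. Whatever their parameters, (G1) and the lower bound on a notch give

$$|\varphi_l(u_l\cdot k)|\ge c\,\varepsilon|k|^{-2N-2\tau}.$$

By induction on $|k|$, define the parameters of $\psi_{jk}$ by

$$\gamma e^{i\theta}=\frac{\hat p(k)}{\varepsilon\, b(u_j\cdot k)\prod_{l\ne j}\varphi_l(u_l\cdot k)}.$$

Since $|k|>K$, the denominator has modulus at least $c$ times a fixed negative power of $|k|$. Smoothness of $p$ therefore gives $\gamma\le1$ at every step when $K$ is large. This enforces (1) for all $k$. We always take opposite values of $\theta$ at $k$ and $-k$, so that $\varphi_j(-t)=\overline{\varphi_j(t)}$.

*Step 4: positivity.* The first term of (2) is the transform of

$$\eta f_0(\eta s)\,p_j(su_j)\ge cK^{-\tau}(1+|s|)^{-P}.$$

The derivatives of the second term up to order $P$ are $O(\varepsilon(K+|t|)^{\tau P}b(t))$. It is therefore the transform of a real $C^P$ function bounded by $C\varepsilon K^{\tau P}(1+|s|)^{-P}$. Hence $\varphi_j$ is the transform of

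$$f_j(s)=\eta f_0(\eta s)\big(p_j(su_j)+O(1/K)\big),$$

which is a positive probability density for large $K$.

Near zero, the first term of (2) equals $W(t/\eta)$. The first four moments of $\eta z_j$ are thus within $O(1/K)$ of those of $f_0$, and the excess kurtosis is positive. ∎

For the wrapped square, the true positions may be independent with any smooth positive densities, and there is still an exact locally isometric model with non-Gaussian factors at almost every tilt. The theorem extends to every compact flat manifold without boundary, since such a manifold is covered by a flat torus (Bieberbach's theorem) and the density can be lifted.

# 3 Local isometry + light tails make disentanglement possible

**Light tails:** A factor is *light-tailed* if $\mathbb E\exp(|z_j|^{2+\epsilon})<\infty$ for some $\epsilon>0$. Bounded factors are light-tailed, however many times their range winds around $M$.

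**Theorem 2:** Let $(U,z)$ and $(V,z')$ explain the same distribution on a torus. Assume that all factors are light-tailed and that the $z_j$ have densities. Then $U$ and $V$ have the same axes if any one of the following holds:

- (i) $U$ satisfies (G2).
- (ii) All factors are bounded and $U$ has no closed axis.
- (iii) The $z_j$ are angles, meaning that $\Lambda=\bigoplus_j\mathbb Z\lambda_ju_j$. Moreover $|\varphi_j(\nu/\lambda_j)|$ is nonincreasing in $\nu=0,1,2,\dots$ and at least $\exp(-C\nu^\alpha)$ for some $\alpha<2$.

No assumption is made on the competing frame $V$. Case (iii) covers non-uniform von Mises and wrapped Cauchy angles.

**Proof:** Let $h_j=-\log|\varphi_j|\ge0$, and define $h_l'$ likewise for $z'_l$. By (1),

$$\sum_jh_j(u_j\cdot k)=\sum_lh'_l(v_l\cdot k)\qquad(k\in\Gamma).\tag{3}$$

Over all real $k$, this would be the equation behind the Darmois–Skitovich theorem. We recover that equation in a large-scale limit. The difficulty is that the lattice may hide in the zeros of the characteristic functions, as it hides in the notches of Theorem 1.

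Suppose the axes differ. Reorder and change signs so that $u_j=v_j$ for $j>n$, while no $u_j$ is parallel to a $v_l$ for $j,l\le n$. Then $n\ge2$. Let $B_R$ be the ball of radius $R$ about zero in the common span of $u_1,\dots,u_n$ and of $v_1,\dots,v_n$.

By Young's inequality, all $2d$ characteristic functions are entire and satisfy

$$|\varphi(x+iy)|\le\exp(C+C|y|^{\rho_0})\tag{4}$$

for some $1\le\rho_0<2$. In case (ii) take $\rho=\rho_0=1$. Otherwise fix $\rho\in(\rho_0,2)$, with $\rho>\alpha$ in case (iii).

We work along a sequence $R\to\infty$, with levels $A\to\infty$ such that $A=o(R^\rho)$. Put $T=\sqrt A$ and $\tilde h=\min(h,A)$. The *window* at $\xi$ is $\{k\in\Gamma:|k-\xi|\le T\}$, and $\langle\cdot\rangle_\xi$ denotes the average over it. We use three lemmas, proved in the supplementary material.

**Lemma 1:** Let $h$ be any of the $2d$ functions in (3), and let $m(t)=\min_{|s-t|\le T}\tilde h(s)$.

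- (a) The mean of $h$ on $[-R,R]$ is $o(R^\rho)$.
- (b) The mean of $\tilde h-m$ on $[-R,R]$ is $o(A)$.
- (c) In cases (i) and (ii), $\langle\tilde h(u_j\cdot k)\rangle_\xi\le m(u_j\cdot\xi)+e(u_j\cdot\xi)$ for all $j$ and $\xi$. Here $e\ge0$ has mean $o(A)$ on $[-R,R]$, and $e(0)=o(A)$.

**Lemma 2:** Let $w\in\Lambda$ be primitive, with $|w|=o(T)$ and $w\cdot(\xi-\xi')=O(1)$. Then the distributions of $w\cdot k$ in the windows at $\xi$ and $\xi'$ differ by $o(1)$ in total variation.

**Lemma 3:** For each $l\le n$ there is a measurable $\mu_l:\mathbb R\to[0,A]$ such that $\langle\tilde h'_l(v_l\cdot k)\rangle_\xi-\mu_l(v_l\cdot\xi)$ is at least $-o(A)$ uniformly on $B_R$ and has mean absolute value $o(A)$ there.

We treat cases (i) and (ii) first.

*Step 1: choosing the scale.* Let $j,l\le n$ and $|t|\le R/2$. If $\xi$ is uniform on $B_R\cap\{v_l\cdot\xi=t\}$, then $u_j\cdot\xi$ has density at most $C_0/R$, where $C_0\ge1$ depends only on the frames. Put $\beta=1/(2dC_0)$. Let $q(R)$ be the least $q$ for which each set $\{|t|\le R:h_j(t)>q\}$, $j\le n$, has length at most $\beta R$.

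The Riemann–Lebesgue lemma gives $q(R)\to\infty$, and Lemma 1(a) gives $q(R)/R^\rho\to0$. Fix a large $L$. Infinitely many powers $R$ of $L$ then satisfy

$$q(R/L)\ge L^{-\rho}q(R).\tag{5}$$

We use these values of $R$ and set $A=4d^3q(R)$.

*Step 2: removing the truncation.* Let $m_j,e_j$ be the functions of Lemma 1 for $h_j$, and note that $m_j(0)=0$. For $\xi\in B_R$ define

$$\ell(\xi)=\sum_{j\le n}m_j(u_j\cdot\xi),\qquad F(\xi)=\sum_{l\le d}\langle\tilde h'_l(v_l\cdot k)\rangle_\xi,\qquad E(\xi)=\sum_{j\le d}e_j(u_j\cdot\xi).$$

By Lemma 1(c), the terms of $F$ with $l>n$ are $o(A)$.

In the window at $\xi$, the sum $\sum_j\tilde h_j(u_j\cdot k)$ is at least $\ell(\xi)$ and has average at most $\ell(\xi)+E(\xi)$. By (3), either it equals $\sum_l\tilde h'_l(v_l\cdot k)$ or both sums lie in $[A,dA]$. Markov's inequality now gives

$$F\ge\min(\ell,A),\qquad F\le\ell+CE\quad\text{wherever }\ell\le A/2.\tag{6}$$

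Consider a section from Step 1. By the choice of $\beta$, at least half of it has $\ell\le d\,q(R)$, and the mean of $E$ on it is $o(A)$. So it contains a point where $F\le d\,q(R)+o(A)$. Lemma 3 then gives $\mu_l\le d\,q(R)+o(A)$ throughout $[-R/2,R/2]$.

By Lemma 3 again, $F\le A/(4d)+o(A)$ outside a vanishing fraction of $B_{R/2}$. By (6), each $m_j$ with $j\le n$ is at most $A/(2d)$ on $[-R/2,R/2]$, outside a set of length $o(R)$. Thus $\ell\le A/2$ outside a vanishing fraction of $B_{R/2}$, and also of each section $B_{R/2}\cap u_j^\perp$. The mean of $E$ on each of these sets is $o(A)$. Combining (6) with Lemma 3, the function $\Delta(\xi)=\sum_{l\le n}\mu_l(v_l\cdot\xi)-\ell(\xi)$ satisfies

$$\operatorname*{mean}_{B_{R/2}}|\Delta|=o(A),\qquad\operatorname*{mean}_{B_{R/2}\cap u_j^\perp}\max(\Delta,0)=o(A)\quad(j\le n).\tag{7}$$

*Step 3: the limit.* Along a subsequence, $m_j(R\,\cdot)/A$ and $\mu_l(R\,\cdot)/A$ have weak-star limits $\bar m_j,\bar\mu_l$ in $L^\infty(-\frac12,\frac12)$, with values in $[0,1]$. By (7),

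$$\sum_{j\le n}\bar m_j(u_j\cdot\xi)=\sum_{l\le n}\bar\mu_l(v_l\cdot\xi)\qquad\text{a.e. on }B_{1/2}.$$

The $2n$ directions are pairwise non-parallel. Keep one of them and, for each of the others, differentiate along a vector orthogonal to it but not to the one kept. This shows that the $(2n-1)$st distributional derivative of each function vanishes, so all of them are polynomials.

On $u_j^\perp$, every other one of the $2n$ linear forms is nonconstant. The second part of (7) therefore passes to the limit:

$$\sum_l\bar\mu_l(v_l\cdot\xi)\le\sum_{i\ne j}\bar m_i(u_i\cdot\xi)\qquad\text{on }B_{1/2}\cap u_j^\perp.$$

By continuity both relations hold at $\xi=0$, and together they give $\bar m_j(0)=0$. A polynomial of degree at most $2d$ that takes values in $[0,1]$ on $(-\frac12,\frac12)$ and vanishes at zero satisfies

$$\bar m_j(t)\le C_dt^2.\tag{8}$$

*Step 4: contradiction.* By the minimality of $q(R/L)$, some $h_j$ is at least $q(R/L)$ on a subset of $[-R/L,R/L]$ of length $\beta R/L$. We may fix $j$ along the subsequence. Then (5) and Lemma 1(b) give

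$$\int_{-1/L}^{1/L}\bar m_j\ge\frac{\beta}{4d^3}L^{-1-\rho}.$$

By (8) this integral is at most $C_dL^{-3}$. Since $\rho<2$, this is impossible for large $L$.

*Case (iii).* Now let $q(R)$ be the maximum of $h_j(t)$ over $j\le n$ and $t\in u_j\cdot\Gamma$ with $|t|\le2R$. Again $q(R)\to\infty$ and $q(R)=o(R^\rho)$, and we choose $R$ and $A$ as before.

For $j>n$, equation (3) at the lattice point $(u_j\cdot k)u_j$ gives $h'_j(v_j\cdot k)=h_j(u_j\cdot k)$. In windows centered in $B_R$ this is $O(T^\alpha)=o(A)$. Both sides of (3) are thus below $A$ in these windows, and no truncation occurs.

Redefine $m_j(t)=\langle\tilde h_j(u_j\cdot k)\rangle_{tu_j}$, so that $m_j(0)=o(A)$. Lemma 2 with $w=\lambda_ju_j$ gives $F=\ell+o(A)$ uniformly on $B_R$. Hence (7) and (8) hold. By monotonicity and (5), some $\bar m_j$ is at least $L^{-\rho}/(4d^3)$ on $(2/L,1/2)$. This contradicts (8) at $t=3/L$. ∎

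With a single periodic factor, such as pose, no condition on either frame is needed.

**Corollary:** On a cylinder, any two explanations of the same distribution by light-tailed factors with densities have the same axes.

**Proof:** Let $\Lambda=\mathbb Z\lambda$. If both frames have an axis along $\lambda$, project onto $\lambda^\perp$. This gives two invertible linear mixtures of independent, nonconstant, non-Gaussian factors with the same law, and such mixtures have the same axes [5].

Otherwise, say $U$ has no axis along $\lambda$. Draw $y_2,\dots,y_d$ independently and uniformly from the unit ball, and let $\Lambda'$ be the lattice they generate together with $\lambda$. For nonzero $\nu\in\mathbb Z^{d-1}$, the vector $a\lambda+\sum_i\nu_iy_i$ can be within $|\nu|^{-1-\epsilon}$ of $\mathbb Ru_j$ only for $O(|\nu|)$ integers $a$. For each of them the probability is $O(|\nu|^{-(2+\epsilon)(d-1)})$. These probabilities are summable, so almost surely $U$ satisfies (G2) for $\Lambda'$. The two explanations still agree modulo $\Lambda'$, and Theorem 2(i) applies. ∎

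# 4 Are the assumptions necessary?

Theorem 2 restricts the frame and the tails. Some restriction on the frame is needed even for bounded factors. On $\mathbb R^2/\mathbb Z^2$, let $z$ be uniform on $[0,5]^2$, with axes $(3,4)/5$ and $(-4,3)/5$. Then $Uz$ is uniform on a fundamental domain of a sublattice of $\mathbb Z^2$. So it explains the uniform distribution, as do two uniform angles on the standard axes.

The restriction on the tails is sharp. At Gaussian tails, the ambiguity of Theorem 1 already returns for a dense set of densities.

**Theorem 3:**

- (a) On a two-dimensional torus, let the density $p$ be a strictly positive trigonometric polynomial. Every frame without closed axes explains $p$ with non-Gaussian factors whose densities are $O(e^{-cs^2})$.
- (b) On a cylinder of any dimension, some distribution has two explanations with different axes in which every factor has a density, has nonzero excess kurtosis, and satisfies $\mathbb Ee^{z_j^2}<\infty$.

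**Proof:** (a) Take $a_j,p_j,S_j,\Gamma_j$ from the proof of Theorem 1, with $K$ large enough to include all frequencies of $p$. List as $t_1,t_2,\dots$ the numbers $|u_j\cdot(k-k')|$ with $j\in\{1,2\}$, $k\in\Gamma_j$, $|k'|\le K$ and $k\ne k'$. They are positive because no axis is closed, and $O(r^2)$ of them lie below $r$. Hence

$$\Phi(t)=\prod_\nu(1-t^6/t_\nu^6)$$

is entire, with $|\Phi(t)|\le e^{C|t|^2}$ and $\Phi(iy)\ge1$ for real $y$.

The zeros of $\Phi$ lie on rays at multiples of $60^\circ$, so none is within $c(1+|y|)$ of $iy$. The Borel–Carathéodory inequality gives $|(\log\Phi)''|\le C$ within half that distance. Put $\vartheta(y)=\frac d{dy}\log\Phi(iy)$ and $G_y(x)=e^{i\vartheta(y)x}\Phi(x+iy)/\Phi(iy)$. Taylor's formula inside this smaller disc, and the growth bound outside it, give

$$|G_y(x)-1|\le e^{C_1x^2}-1\qquad(x,y\in\mathbb R).$$

For large $\sigma$, let $f(s)=\int\Phi(t)e^{-\sigma t^2-2\pi ist}dt$. This function is real, and shifting the contour shows that $f=O(e^{-cs^2})$.

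Since $\vartheta(y)$ has the sign of $y$, we can choose $y$ with $\vartheta(y)+2\sigma y=-2\pi s$. Integrating along $\mathbb R+iy$ shows that $f(s)$ is a positive multiple of

$$\int G_y(x)e^{-\sigma x^2}dx\ \ge\ 2\sqrt{\pi/\sigma}-\sqrt{\pi/(\sigma-C_1)}\ >\ 0.$$

Let $z_j$ have density $f(s)p_j(su_j)$. By the choice of the zeros, its transform at $u_j\cdot k$ is $a_j(k)$ for $|k|\le K$ and zero for $k\in S_j$. So it integrates to one, satisfies (1), and is not Gaussian.

(b) Choose frames with different axes that differ by a rotation in the plane of $u_1,u_2$. Take this plane to contain the period $\lambda$, with none of $u_1,u_2,v_1,v_2$ parallel to $\lambda$. For $j=1,2$ write $\lambda=s_ju_j-t_jv_j$, where $s_j,t_j\ne0$. Let $N$ be an isotropic Gaussian of small variance in the plane, and let $b_1,b_2$ be fair bits, all independent. Set

$$z_j=u_j\cdot N+s_jb_j,\qquad z'_j=v_j\cdot N+t_jb_j\qquad(j=1,2),$$

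and use the same independent uniform factors for $j>2$. Each vector has independent coordinates with negative fourth cumulants, and $Uz-Vz'=(b_1+b_2)\lambda\in\Lambda$. ∎

# 5 Related Work

Our starting point is the possibility result of Horan et al. [8]. Buchholz et al. [2] extended it to conformal maps, and Buchholz and Schölkopf [3] to approximate isometries. These results concern injective generators, and ours do not contradict them. Theorem 1 resembles the impossibility results of [9, 14], but its spurious generators are exact local isometries.

Pfau et al. [15] separate the factors of a product manifold through its holonomy, which is trivial on a flat torus. Gupta et al. [7] build periodicity and other identifications into the latent space. We ask instead what independence determines once the geometry is known.

The differentiation in Step 3 of Theorem 2 is the classical Darmois–Skitovich argument underlying linear ICA [5]. Versions of that theorem exist for groups [6] and for finite fields [16], where uniform distributions are a known obstruction. There the sources take values in the group and are mixed by its endomorphisms, which is closest to our case of closed axes. Our factors are real-valued and may wind densely around the torus.

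Equation (1) is also a Fourier sampling problem. Asipchuk and Robins [1] recover sets from lattice samples when there is no aliasing, whereas we allow any amount of aliasing and use the product structure. Weighing the number of zeros of a transform against the decay of the function is a standard idea in Fourier uniqueness [12]. The device in Theorem 3(a), multiplying an entire function by a suitable characteristic function to obtain another, comes from work of Goldberg and Ostrovskii on zeros of entire characteristic functions; see [13] for that theory.

# 6 Conclusions and Limitations

We asked whether local isometry still makes disentanglement possible when the generator wraps around. With non-Gaussianity alone the answer is no, and on a torus almost every frame fits every smooth positive density. With tails lighter than Gaussian the answer is yes: always on a cylinder, and for almost every true frame on a torus.

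These results concern exact distributions and give neither an algorithm nor a sample complexity. They identify the axes, not the laws of the unwrapped factors, and they assume exact local isometry with no additional linear mixing. We have not classified the ambiguities of frames with closed axes, and we do not know whether (G2) can be weakened to the absence of closed axes for unbounded factors.

# Supplementary Material

## A Two estimates

**Zeros.** Let $H,Y\ge1$ and let $s$ be real. Suppose that $h(s)\le H$ and that $|\varphi|\le e^{CH}$ within distance $6Y$ of $s$. By Jensen's formula, $\varphi$ has $O(H)$ zeros $\zeta$ within $3Y$ of $s$, counted with multiplicity.

Divide them out by setting $G(t)=\varphi(t)/\prod_\zeta((t-\zeta)/Y)$. The maximum principle gives $|G|\le e^{CH}$ on the large disc. So $CH-\log|G|$ is nonnegative and harmonic within $3Y$ of $s$, and it is $O(H)$ at $s$. By Harnack's inequality its gradient is $O(H/Y)$ within $Y$ of $s$. Thus, for real $t$ with $|t-s|\le Y$,

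$$h(t)\le h(s)+O\Big(\frac{H|t-s|}{Y}\Big)+\sum_\zeta\log\Big(1+\frac{|t-s|}{|t-\zeta|}\Big).\tag{9}$$

**Lattice points in thin boxes.** Mahler's transference theorem [4, Ch. VIII] states that the last successive minimum of a symmetric convex body for $\Gamma$, times the first minimum of the polar body for $\Lambda$, is at most $d!$. Apply it to the box

$$\{x:|v_1\cdot x|\le1/Q,\quad |v_l\cdot x|\le R_l\ \ (l\ge2)\},$$

where $v_1,\dots,v_d$ is any orthonormal basis. If the box contains $d$ independent vectors of $\Gamma$, then its dilate by $d$ contains a fundamental domain. So one of the following holds.

- *Spread case:* the number of points of $\Gamma$ in any translate of the box is at most a constant times its volume.
- *Layered case:* some primitive $w\in\Lambda$ has $|w\cdot v_1|\le d!\,Q$ and $|w\cdot v_l|\le d!/R_l$ for $l\ge2$.

## B Proof of Lemma 1

**(a)** If $\rho>\rho_0$, apply (9) with $s=0$, $Y=R$ and $H=R^{\rho_0}$. Each term of the sum has bounded mean on $[-R,R]$, so the mean of $h$ is $O(R^{\rho_0})$.

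If $\rho=1$, then $\varphi$ is a nonzero entire function of exponential type that is bounded on the real line. Such a function satisfies $\int h(t)(1+t^2)^{-1}dt<\infty$ [11, Ch. III], so the mean is $o(R)$.

**(b)** From now on let $Y=A^{1/\rho}$ and $S=\sqrt{TY}$. Then $T\ll S\ll Y\ll R$, where $\ll$ means that the ratio tends to zero. Choose $Q$ with $A/Y\ll Q\ll T$ as follows.

- In cases (i) and (iii), let $Q$ be a power of $A$ with exponent strictly between $1-1/\rho$ and $1/2$.
- In case (ii), where $A/Y=1$, let $Q\to\infty$ so slowly that also $T\operatorname{dist}(w,\mathbb Ru_j)\to\infty$, uniformly over $j$ and $w\in\Lambda$ with $0<|w|\le Q^2$.

Let $Z$ be the multiset of zeros within $3S$ of $\{s\in\mathbb R:h(s)<A\}$. At every point of this last set, (4) lets us apply (9) and its zero count with $H=A$. Consequently any interval of length $Y$ contains the real parts of $O(A)$ members of $Z$. Also, for all real $s,t$ with $|s-t|\le2T$,

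$$\tilde h(t)\le\tilde h(s)+o(A)+\sum_{\zeta\in Z,\ |t-\zeta|\le S}\min\Big(A,\ \log\Big(1+\frac{|t-s|}{|t-\zeta|}\Big)\Big).\tag{10}$$

This is trivial if $h(s)\ge A$. Otherwise it follows from (9), since the omitted zeros contribute $O(AT/S)$.

Define

$$\omega(t)=\sum_{\zeta\in Z}\big(\log A\cdot1_{|t-\zeta|\le2S}+A\cdot1_{|t-\zeta|\le2/Q}\big).$$

The sum in (10) is at most $\omega(t')$ whenever $|t'-t|\le1/Q$. The mean of $\omega$ on $[-3R,3R]$ is

$$O\big((A/Y)(S\log A+A/Q)\big)=o(A).$$

Taking $s$ in (10) to be the minimizer that defines $m(t)$ proves (b).

**(c)** Apply the dichotomy with first direction $u_j$ and all $R_l=T$. The layered case would give $|w|=O(Q)$ and $\operatorname{dist}(w,\mathbb Ru_j)=O(1/T)$. This is excluded by (G2) in case (i) and by the choice of $Q$ in case (ii).

Hence, in any window, the values $u_j\cdot k$ give mass $O(1/(TQ))$ to each interval of length $1/Q$. Averaging (10) proves the inequality in (c) with

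$$e(t)=o(A)+\frac CT\int_{t-2T}^{t+2T}\omega.$$

This function has mean $o(A)$ on $[-R,R]$. By Jensen's formula there are $O(r^\rho)$ zeros within distance $r\ge1$ of the origin. Since $T^{\rho-1}\le A/Y\ll Q$, we get

$$e(0)=o(A)+O(S^\rho\log A+AT^{\rho-1}/Q)=o(A).\qquad∎$$

## C Proof of Lemma 2

Each layer $\{k\in\Gamma:w\cdot k=\nu\}$, $\nu\in\mathbb Z$, is a coset of $\Gamma\cap w^\perp$, which has covolume $|w|\operatorname{covol}(\Gamma)$. Its successive minima are bounded below, so by Minkowski's second theorem [4] it has a fundamental cell of diameter $O(|w|)$.

The number of points of a layer in a window is therefore the volume of the corresponding slice of the ball divided by this covolume, up to an error $O(T^{d-2})$. Summed over the $O(T|w|)$ layers that meet the ball, the error is $O(T^{d-1}|w|)$.

Slice volume is a unimodal function of $\nu-w\cdot\xi$ with maximum $O(T^{d-1})$. Shifting its argument by $O(1)$ changes these volumes by $O(T^{d-1})$ in total. Each window has order $T^d$ points, so the total variation distance is $O(|w|/T)=o(1)$. ∎

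## D Proof of Lemma 3

Relabel so that the given direction is $v=v_1$. Write $h=h'_1$, and use the notation of Section B for this function. Let $\Omega=\{x:|v_l\cdot x|\le R_l\text{ for all }l\}$, with $R_l=2R$ for $l\le n$ and $R_l=2T$ for $l>n$.

The box $\Omega$ contains all windows centered in $B_R$. Averaging over a window, and then over its center in $B_R$, gives each lattice point weight $O(T^{n-d}R^{-n})=O(1/|\Omega|)$. Apply the dichotomy with these $R_l$.

*Spread case.* Take $\mu_1=m$. The uniform lower bound holds by the definition of $m$. Any interval of length $1/Q$ contains $v\cdot k$ for $O(|\Omega|/(RQ))$ points $k\in\Gamma\cap\Omega$. By (10), the mean difference is at most $o(A)$ plus a constant times the mean of $\omega$ on $[-3R,3R]$, which is $o(A)$.

*Layered case.* Here $|w\cdot v|\asymp|w|=O(Q)$. For $\nu\in\mathbb Z$ let

$$\Pi_\nu=\{x:w\cdot x=\nu,\quad |v_l\cdot x|\le R_l\ \ (l\ge2)\}.$$

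On $\Pi_\nu$ the function $v\cdot x$ ranges over an interval $I_\nu$ with center $\nu/(w\cdot v)$ and radius $D=O(1/|w|)$, where $D$ does not depend on $\nu$. Let $c_\nu=\min_{I_\nu}\tilde h$. We claim that

$$\sum_{k\in\Gamma\cap\Omega}\big(\tilde h(v\cdot k)-c_{w\cdot k}\big)=o(A|\Omega|).\tag{11}$$

All the terms are nonnegative, and they vanish if $D=0$. Suppose $D>0$.

The cells of Section C have diameter $O(|w|)=o(T)$, so each $\Pi_\nu$ contains order $|\Omega|/(R|w|)$ lattice points. Across one cell, $v\cdot x$ varies by $O(\delta)$, where $\delta=D|w|/T$. Under the uniform measure on the concentric double of $\Pi_\nu$, it has density $O(1/D)$. Hence an interval $I$ of length at least $\delta$ contains $v\cdot k$ for a fraction $O(|I|/D)$ of the lattice points of $\Pi_\nu$.

Apply (10) with $t=v\cdot k$ and with $s$ the minimizer defining $c_\nu$, so that $|s-t|\le2D$. Average over the lattice points of $\Pi_\nu$, and consider a single zero $\zeta$.

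- Points with $|v\cdot k-\operatorname{Re}\zeta|>\delta$ contribute $O(1)$, by summing over dyadic distances. The zero appears in (10) for $O(S|w|)$ values of $\nu$.
- The remaining points contribute $O(A|w|/T)$. They exist for only $O(1)$ values of $\nu$.

There are $O(AR/Y)$ relevant zeros. The sum in (11) is therefore at most

$$o(A|\Omega|)+C\,\frac{|\Omega|}{R|w|}\cdot\frac{AR}{Y}\Big(S|w|+\frac{A|w|}T\Big)=A|\Omega|\Big(o(1)+\frac{CS}{Y}+\frac{CA}{YT}\Big),$$

which proves (11).

Finally set $\mu_1(t)=\langle c_{w\cdot k}\rangle_{tv}$. For $\xi\in B_R$ we have $w\cdot(\xi-(v\cdot\xi)v)=O(1)$, so Lemma 2 gives $\langle c_{w\cdot k}\rangle_\xi=\mu_1(v\cdot\xi)+o(A)$ uniformly. The uniform lower bound follows from $\tilde h(v\cdot k)\ge c_{w\cdot k}$, and the bound on the mean follows from (11). ∎
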